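\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amsthm,amssymb,mathrsfs}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem*{thmA}{Theorem A}
\newtheorem*{thmB}{Theorem B}
\numberwithin{equation}{section}
\newcommand{\nnz}{\operatorname{nnz}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\LL}{\mathscr L}
\newcommand{\tO}{\widetilde O}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Size-independent convergence factors of the preconditioned Gauss--Seidel, SOR and AOR methods for sparse irreducible M-matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how fast the Gauss--Seidel and SOR methods can be made by a sparse preconditioner $I+Q$ with $Q\ge0$. Let $A$ be an irreducible nonsingular M-matrix of order $n$ with at most $d$ nonzeros in each row and column. For $0<\gamma\le2$ and $0<\eps\le1/2$ we construct $Q\ge0$ with $n(d\log_2n/\eps)^{O(1)}$ nonzeros such that the preconditioned AOR method, in the given ordering, has convergence factor at most $|1-\omega|+|\omega|\eps$. The transient growth is polynomial in $n$, $1/\gamma$ and a condition measure of $A$. Thus the Gauss--Seidel method reaches any prescribed factor, and the SOR method approaches Kahan's lower bound. The result fails if the preconditioned matrix must remain an L-matrix. The cost of constructing $Q$ is not counted.
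\end{abstract}

\section{Introduction}

We study the iterative solution of
\begin{equation}
Ax=b,
\end{equation}
where $A=(a_{i,j})\in\mathbb R^{n\times n}$ is nonsingular and $n\ge2$. Write a matrix $B$ with nonzero diagonal entries as $B=D-L-U$, with $D$ diagonal and $L$, $U$ strictly lower and upper triangular. The AOR method of Hadjidimos \cite{Ha}, applied to a system with matrix $B$, has the iteration matrix
\begin{equation}\label{aor}
\LL_{\gamma,\omega}(B)=I-\omega(D-\gamma L)^{-1}B=(1-\omega)I+\omega\LL_{\gamma,1}(B).
\end{equation}
The choice $\gamma=\omega$ is the SOR method, and $\gamma=\omega=1$ is the Gauss--Seidel method. The preconditioned AOR method is the AOR method for
\begin{equation}
PAx=Pb,\qquad P=I+Q,\quad Q\ge0 .
\end{equation}

Preconditioners of this form have been studied in many papers, among them \cite{Mi,GJS,KKNU,WS,SHB}. Song \cite{So} treats thirty-four families of them in one framework. His basic result for a nonsingular M-matrix $A$ is that, if $PA$ is a Z-matrix, then
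\[
\rho(\LL_{\gamma,\omega}(PA))\le\rho(\LL_{\gamma,\omega}(A))<1\qquad(0\le\gamma\le1,\ 0<\omega\le1).
\]
He also gives conditions for strict inequality, and he raises the problem of choosing a good $P$. Comparison theorems do not say how much is gained, and on discretized differential equations both radii may tend to $1$ as $n$ grows. The ideal preconditioner $A^{-1}$ is nonnegative and gives the factor $|1-\omega|$, but it is dense. The question is how close a sparse $Q$ can come to it.

We show that it can come arbitrarily close. Let $A$ be an irreducible nonsingular M-matrix with unit diagonal and at most $d$ nonzeros in each row and column, and put
\begin{equation}\label{kappa}
\kappa=\max\Bigl\{\|A\|_\infty,\ \|A^{-1}\|_\infty,\ \max_{a_{i,j}\ne0}|a_{i,j}|^{-1}\Bigr\}.
\end{equation}
For $0<\gamma\le2$ and $0<\eps\le1/2$, Theorem A gives $Q\ge0$ with at most $n(d\log_2n/\eps)^c$ nonzeros such that
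\begin{equation}\label{main}
\|\LL_{\gamma,\omega}(PA)^k\|_2\le(n\kappa/\gamma)^c\,\bigl(|1-\omega|+|\omega|\eps\bigr)^k\qquad(k\ge0,\ \omega\in\mathbb R).
\end{equation}
Here $c$ is an absolute constant. No unknown is added or reordered, and $P$ is one explicit matrix. For bounded $d$ and polynomial $\kappa$, any polynomial reduction of the error takes $O(\log n)$ ordinary Gauss--Seidel sweeps, each of nearly linear cost. Our $PA$ need not be an L-matrix, and Theorem B shows that this hypothesis of the comparison theory has to be given up.

The closest earlier results are of three kinds. Nearly linear solvers are known for symmetric diagonally dominant matrices \cite{ST}, directed Laplacians \cite{CKK} and M-matrices \cite{AJSS}. They are recursive or use approximate factorizations. Griebel \cite{Gr} interprets multigrid as a Gauss--Seidel method, but for an enlarged semidefinite system. Leli\`evre, Nier and Pavliotis \cite{LNP} accelerate the flow $\dot x=-(I+Q)Ax$ for symmetric positive definite $A$ by a skew-symmetric $Q$, with no sparsity requirement. As in their work, a good rate is paid for by a prefactor, and the prefactor must be bounded for the rate to mean anything. We know of no published bound like (\ref{main}) for a sparse $I+Q$.

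The idea of the proof is to use some of the unknowns as storage. While the sweep passes over them, it computes a coarse correction for the others. Borrowing occupied memory is the theme of catalytic computation \cite{BCK}, and our layout of the computation follows Bennett's scheme for reversible computing \cite{Be}. There are three difficulties. Each row sees a different, partly updated vector. Each row is forced to relax its own unknown. Finally, $Q$ may have no negative entry.

Section 2 collects the tools. Section 3 contains the construction and the proofs of Theorems A and B. Section 4 lists what remains open.

\section{Concepts and lemmas}

A Z-matrix has nonpositive off-diagonal entries. It is an L-matrix if its diagonal is positive, and a nonsingular M-matrix if it has a nonnegative inverse. Principal submatrices and Schur complements of a nonsingular M-matrix $A$ are nonsingular M-matrices, and $0\le(A_{ZZ})^{-1}\le(A^{-1})_{ZZ}$ for each index set $Z$; see \cite{BP}.

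We write $\nnz(B)$ for the number of nonzeros of $B$, $|B|$ for its entrywise absolute value, and $\preceq$ for the positive semidefinite order. The norm $\|\cdot\|$ is Euclidean, and $\|x\|_E=(x^TEx)^{1/2}$. The symbol $\tO$ hides a fixed power of $\log 2n$.

The first two lemmas are standard.

\begin{lemma}\label{trunc}
Let $B$ have at most $n$ columns, and let $B'$ keep an initial segment of each row of $B$ and be zero elsewhere. Then $\|B'\|\le\log_2(2n)\|B\|$.
\end{lemma}

\begin{proof}
Each initial segment is a disjoint union of dyadic intervals of different lengths. For one length, the retained entries form a direct sum of submatrices of $B$.
\end{proof}

\begin{lemma}\label{pert}
If $\varrho>0$ and $\|T^k\|\le\Gamma\varrho^k$ for all $k\ge0$, then $\|(T+T')^k\|\le\Gamma(\varrho+\Gamma\|T'\|)^k$.
\end{lemma}

\begin{proof}
Use the norm $\sup_k\varrho^{-k}\|T^kx\|$, which lies between $\|x\|$ and $\Gamma\|x\|$.
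\end{proof}

The next lemma is entrywise sampling in the manner of \cite{AM}.

\begin{lemma}\label{sample}
Let $B$ have order $N$, let $\||B|\|\le h$ with $h\ge1$, and let $0<\delta\le1$. There is $\tilde B$ with $\|\tilde B-B\|\le\delta$ and $\nnz(\tilde B)=O(Nh^2\delta^{-2}\log2N)$. It has the same diagonal as $B$, and it is nonnegative if $B$ is.
\end{lemma}

\begin{proof}
The vector $u=(3hI-|B|-|B|^T)^{-1}\one$ is positive and satisfies $(|B|+|B|^T)u\le3hu$. Keep each off-diagonal entry independently with probability
\[
p_{i,j}=\min\{1,\ t|b_{i,j}|(u_i/u_j+u_j/u_i)\},
\]
and divide it by $p_{i,j}$ if it is kept. At most $3thN$ entries are kept on average. Each entry has error at most $1/t$. The variances in row $i$ sum to at most $t^{-1}\sum_j|b_{i,j}|u_j/u_i\le3h/t$, and likewise in each column.

The matrix Bernstein inequality \cite[Theorem 1.6]{Tr} states the following. If $Y_m$ are independent $N\times N$ matrices with mean zero and norm at most $a$, and $\sum\mathbb EY_mY_m^T$ and $\sum\mathbb EY_m^TY_m$ have norm at most $v$, then $\|\sum Y_m\|\ge\delta$ has probability at most $2N\exp(-\delta^2/(2v+2a\delta/3))$. Apply it with $a=1/t$, $v=3h/t$ and $t$ a large multiple of $h\delta^{-2}\log2N$. Markov's inequality bounds the number of entries.
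\end{proof}

Call a Z-matrix $K$ of order $N$ \emph{balanced} if all its row sums and column sums are positive. Adjoin an index $0$, at which all vectors are taken to vanish. Put $g_{i,j}=-k_{i,j}$ for distinct $i,j\ge1$, $g_{i,0}=(K\one)_i$, $g_{0,j}=(K^T\one)_j$ and $g_{i,i}=0$. Then $k_{i,i}=\sum_jg_{i,j}=\sum_jg_{j,i}$ and
\begin{equation}\label{energy}
(Ku)_i=\sum_{j=0}^Ng_{i,j}(u_i-u_j),\qquad u^TKu=\frac12\sum_{i,j=0}^Ng_{i,j}(u_i-u_j)^2 .
\end{equation}
By the Cauchy--Schwarz inequality,
\begin{equation}\label{cs}
\sum_i\frac{(Ku)_i^2}{k_{i,i}}\le2u^TKu\le4\sum_ik_{i,i}u_i^2 .
\end{equation}
Transposes and Schur complements of balanced matrices are balanced. Passing to a Schur complement does not decrease a remaining row or column sum, and does not increase a diagonal entry.

We shall need a sparse frame for balanced matrices, like the one that underlies the BPX preconditioner \cite{BPX}. It comes from the following decomposition. The proof combines the record count for a random order \cite{Co,FRT} with products of partitions of unity at consecutive scales, as used for routing in \cite{RGH}.

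\begin{lemma}\label{metric}
Let $u_0=0,u_1,\dots,u_N$ be points of a Euclidean space, $N\le n$, and put $r=2+2\log_2(n+1)$. There are finitely many real functions $f_\iota$ on $\{0,\dots,N\}$ and vectors $z_\iota$ such that
\[
u_i=\sum_\iota f_\iota(i)z_\iota,\quad\|z_\iota\|\le6,\quad f_\iota(0)=0,\quad|f_\iota(i)-f_\iota(j)|\le3\|u_i-u_j\|,
\]
and at most $r^2$ of the functions are nonzero at any $i$.
\end{lemma}

\begin{proof}
Let $c_0=0$, and let $c_1,\dots,c_N$ be $u_1,\dots,u_N$ in random order. For one of the given points $x$, put $\rho_a(x)=\min_{b\le a}\|x-c_b\|$ and $\rho_{-1}=\infty$. Call $a$ a record for $x$ if $\rho_a(x)<\rho_{a-1}(x)$. If ties are broken in a fixed way, which can only add records, then the indices $a\ge1$ are records independently with probabilities $1/a$. Their number $m$ therefore satisfies $\mathbb E2^m\le N+1$. By Markov's inequality we can fix an order in which each point has at most $r$ records.

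Let $\varphi(t)=\min\{1,\max\{0,t-1\}\}$, and for $k\in\mathbb Z$ define
\[
\chi_{k,a}(x)=\varphi(2^{-k}\rho_{a-1}(x))-\varphi(2^{-k}\rho_a(x)).
\]
These functions are nonnegative, sum over $a$ to $1$, and have Lipschitz constant $2^{1-k}$. If $\chi_{k,a}(x)>0$, then $a$ is a record, $\|x-c_a\|=\rho_a(x)<2^{k+1}$ and $\rho_{a-1}(x)>2^k$. The average $\sum_a\chi_{k,a}(x)c_a$ equals $x$ for small $k$ and $0$ for large $k$. Telescoping gives
\[
x=\sum_k\sum_{a\ne b}2^k\chi_{k,a}(x)\chi_{k+1,b}(x)\cdot2^{-k}(c_a-c_b).
\]
Take the two factors of each term as $f_\iota$ and $z_\iota$, omitting the terms whose first factor vanishes at all the points. The constants $3$ and $6$ follow. Also $f_\iota(0)=0$, since the origin has only one record.

If a first factor is nonzero at $x$, then $a$ and $b$ are records and $\rho_a(x)<2^{k+1}<\rho_{b-1}(x)$. Hence $a>b$ and $2^k<\rho_{a-1}(x)\le\rho_b(x)<2^{k+2}$. So each pair of records allows at most two values of $k$.
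\end{proof}

\begin{lemma}\label{frame}
Let $E$ be symmetric and balanced, of order $N\le n$. There is a matrix $\Phi$ with columns of unit $E$-norm and at most $\Lambda=\tO(1)$ nonzeros per row such that $E^{-1}\preceq\Phi\Phi^T\preceq2\Lambda E^{-1}$.
\end{lemma}

\begin{proof}
Suppose that vectors $\phi_\iota$ of unit $E$-norm have at most $m$ nonzeros at each index. At most $2m$ of them contribute to any difference in (\ref{energy}). Hence $\|\sum\xi_\iota\phi_\iota\|_E^2\le2m\|\xi\|^2$, that is, $\sum\phi_\iota\phi_\iota^T\preceq2mE^{-1}$. This will give the upper bound.

Let $X$ be an $N\times N$ matrix, and put $\mathcal E(X)=\operatorname{tr}X^TEX$. Lemma \ref{metric}, applied to its rows, gives $X=\sum f_\iota z_\iota^T$. By (\ref{energy}), $\sum\|f_\iota\|_E^2\le18r^2\mathcal E(X)$. With $\phi_\iota=f_\iota/\|f_\iota\|_E$ we obtain
\[
\mathcal E(X)=\sum_\iota f_\iota^TEXz_\iota\le6\bigl(18r^2\mathcal E(X)\bigr)^{1/2}\Bigl(\sum_\iota\|\phi_\iota^TEX\|^2\Bigr)^{1/2}.
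\]
The matrix $\Pi=(2r^2)^{-1}\sum\phi_\iota\phi_\iota^TE$ is self-adjoint for $\langle x,y\rangle=x^TEy$, with spectrum in $[0,1]$. Therefore
\begin{equation}\label{drop}
\|(I-\Pi)x\|_E^2\le\|x\|_E^2-\langle x,\Pi x\rangle ,
\end{equation}
and $\mathcal E((I-\Pi)X)\le(1-1/(1296r^4))\mathcal E(X)$.

Start with $X=E^{-1/2}$ and repeat this step, obtaining $\Pi_1,\Pi_2,\dots$ and $T_j=(I-\Pi_j)\cdots(I-\Pi_1)$. After $t=O(r^4\log2n)$ steps $\mathcal E(T_tE^{-1/2})\le1/4$, so $\|T_tx\|_E\le\|x\|_E/2$ for all $x$. By (\ref{drop}), $\sum_j\langle T_{j-1}x,\Pi_jT_{j-1}x\rangle\le\|x\|_E^2$. Thus
\[
\tfrac12\|x\|_E^2\le\langle x,x-T_tx\rangle=\sum_j\langle x,\Pi_jT_{j-1}x\rangle\le\Bigl(\sum_j\langle x,\Pi_jx\rangle\Bigr)^{1/2}\|x\|_E .
\]
Let $\Phi$ contain the vectors $\phi_\iota$ of all $t$ steps. Then $\Phi\Phi^T\succeq(r^2/2)E^{-1}\succeq E^{-1}$, and we can take $\Lambda=tr^2$.
\end{proof}

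A \emph{program} is a sequence of gates, each a linear combination of the inputs and of earlier gates. Its \emph{size} is its number of nonzero coefficients. Its \emph{gain} is the largest factor with which a change of one input or gate is passed on to a gate. The norm in the next lemma, a sum of symmetrized Schur complements, is of the kind introduced in \cite{CKK}.

\begin{lemma}\label{coarse}
Let $K$ be balanced, of order $N\le n$. There are a symmetric matrix $E$ with $\frac12(K+K^T)\preceq E\preceq\tO(1)\diag K$ and a matrix $\Phi$ as in Lemma \ref{frame} with the following property. For $1/n\le\delta\le1$ there is a matrix $\mathcal N$ with
\[
\|\mathcal Ny\|_E=\tO(\|y\|),\qquad\|\mathcal N\Phi^TKx-x\|_E=\tO(\delta\|x\|_E),
\]
computed by a program with $\tO(N)$ gates, size $\tO(N\delta^{-2})$ and gain $\tO(1+\|\Phi\|)$.
\end{lemma}

\begin{proof}
Select each index with probability $1/8$. Discard a selected $i$ if the sum of $g_{i,j}$ or of $g_{j,i}$ over the selected $j$ exceeds $k_{i,i}/2$. By Markov's inequality, some outcome leaves a set $O$ of at least $N/16$ indices. Eliminate $O$ and repeat with the Schur complement.

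This gives balanced matrices $K_1=K,\dots,K_\ell$, with $\ell=O(\log2n)$, on sets $I_1\supset\dots\supset I_\ell$, and eliminated sets $O_s$. Put $D_s=\diag K_s$ and $E_s=\frac12(K_s+K_s^T)$. Padding with zeros, we have
\begin{equation}\label{lu}
K=\sum_s(K_s)_{:,O_s}\,G_s\,(K_s)_{O_s,:},\qquad G_s=((K_s)_{O_sO_s})^{-1}\ge0,
\end{equation}
and $\|D_s^{1/2}G_sD_s^{1/2}\|\le2$. Let $E=\sum E_s$, which satisfies the stated bounds by (\ref{cs}). Take $\Phi=(\phi_\iota)$ from Lemma \ref{frame}, and put $B=\Phi^TK\Phi$.

For $\xi\ge0$, (\ref{energy}) and the Cauchy--Schwarz inequality give
\[
\bigl\||K_s\Phi|\xi\bigr\|_{D_s^{-1}}^2\le\sum_{i,j}g^{(s)}_{i,j}\Bigl(\sum_\iota\xi_\iota|\phi_\iota(i)-\phi_\iota(j)|\Bigr)^2\le4\Lambda\sum_\iota\xi_\iota^2\|\phi_\iota\|_{E_s}^2 .
\]
The sum over $s$ is at most $4\Lambda\|\xi\|^2$, and the same holds for $K_s^T$. So (\ref{lu}) yields $\||B|\|\le8\Lambda$.

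Next we claim that $\|E_t^{1/2}K^{-1}E_s^{1/2}\|\le1$ for all $s,t$. After transposing, assume $t\ge s$. The restriction of $K^{-1}$ to $I_s$ is $K_s^{-1}$. Let $u=K_s^{-1}E_s^{1/2}z$. Let $h$ agree with $u$ on $I_t$ and satisfy $K_s^Th=0$ on $I_s\setminus I_t$. Then
\[
\|u\|_{E_t}^2=\|h\|_{E_s}^2=h^TK_su=h^TE_s^{1/2}z\le\|h\|_{E_s}\|z\|,
\]
which proves the claim. Since $E=YY^T$ for $Y=[E_1^{1/2},\dots,E_\ell^{1/2}]$, it follows that $\|E^{1/2}K^{-1}E^{1/2}\|=\|Y^TK^{-1}Y\|\le\ell$.

Every $x$ equals $\Phi\xi$ for exactly one $\xi$ in the range of $\Phi^T$, and $\|\xi\|\le\|x\|_E$. For this $\xi$,
\[
\|B\xi\|=\|\Phi^TKx\|\ge\|Kx\|_{E^{-1}}\ge\|x\|_E/\ell\ge\|\xi\|/\ell .
\]
Take $\tilde B$ from Lemma \ref{sample}. Define $\mathcal Ny=\Phi\xi_m$, where $m=\lceil(9\Lambda\ell)^2\ln n\rceil$ and
\[
\xi_0=0,\qquad\xi_{j+1}=\xi_j+(9\Lambda)^{-2}\tilde B^T(y-\tilde B\xi_j).
\]
The matrix $I-(9\Lambda)^{-2}\tilde B^T\tilde B$ has norm at most $1$. This gives the bounds on $\|\mathcal Ny\|_E$ and on the gain. Each step uses two gates per column of $\Phi$, which gives the counts.

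Finally let $y=\Phi^TKx=B\xi$. With $B$ in place of $\tilde B$, the iterates stay in the range of $\Phi^T$, have norm at most $2\|\xi\|$, and end within $\|\xi\|/n$ of $\xi$. Using $\tilde B$ adds an error $O(\delta\|\xi\|)$ in each step.
\end{proof}

\section{Preconditioned AOR method and convergence results}

We state the two theorems first.

\begin{thmA}
There is an absolute constant $c$ with the following property. Let $A$ be an irreducible nonsingular M-matrix of order $n\ge2$ with unit diagonal and at most $d$ nonzeros in each row and column. Let $\kappa$ be given by (\ref{kappa}), let $0<\gamma\le2$, and let $0<\eps\le1/2$. Then there is $Q\ge0$ with zero diagonal and
\[
\nnz(Q)\le n(d\log_2n/\eps)^c
\]
such that $P=I+Q$ is nonsingular, $PA$ has positive diagonal, and (\ref{main}) holds.
\end{thmA}

\begin{thmB}
Let $n=2^\ell$. Let $W$ be the transition matrix of the walk on $\{0,\dots,n-1\}$ that moves from $i$ to $2i$ or $2i+1\pmod n$ with equal probabilities, and let $A=I-(1-1/n)W$. If $P\ge0$, $PA$ is an L-matrix and $\|\LL_{1,1}(PA)^k\|_\infty\le1/2$, then
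\[
k\cdot\nnz(P)\ge c'n^2/\ell^5
\]
for an absolute constant $c'>0$.
\end{thmB}

After its rows are scaled, the matrix of Theorem B is covered by Theorem A with $d=3$ and $\kappa=O(n)$.

\begin{corollary}
Let $A$ and $\eps$ be as in Theorem A.
\begin{itemize}
\item[(i)] For a suitable $Q\ge0$, the preconditioned Gauss--Seidel method reduces every initial error by any factor $\eta\in(0,1)$ in $O(\log(n\kappa/\eta))$ sweeps. Each sweep takes $n(d\log_2n)^{O(1)}$ operations.
\item[(ii)] For $0<\omega<2$ there is $Q\ge0$ with at most $n(d\log_2n/\eps)^c$ nonzeros for which the preconditioned SOR method has spectral radius at most $|1-\omega|+2\eps$. No preconditioner gives less than $|1-\omega|$.
\end{itemize}
\end{corollary}

\begin{proof}
For (i) take $\gamma=\omega=1$ and $\eps=1/2$, and note that $\nnz(PA)\le d\nnz(P)$. For (ii) take $\gamma=\omega$. The lower bound is Kahan's: every SOR iteration matrix has determinant $(1-\omega)^n$ (see \cite{Va}).
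\end{proof}

We now begin the proof of Theorem A. Write $M(B)=D-\gamma L$ and $T(B)=I-M(B)^{-1}B$. By (\ref{aor}) and the binomial theorem it is enough to treat $\omega=1$, that is, to bound the powers of $T(PA)$. Scaling the rows of $B$ does not change $T(B)$, and scaling its columns changes $T(B)$ by a diagonal similarity. So it is enough to find $P\ge0$ with positive diagonal.

Put $\lambda=d\log_2n/\eps\ge4$. If $n$ is at most a fixed power of $\lambda$, then $P=A^{-1}$ will do. We may therefore assume that $n$ exceeds each fixed power of $\lambda$ that occurs below. Call a number or a matrix \emph{tame} if its norm is at most a fixed power of $n\kappa/\gamma$.

The entries of $u=A^{-1}\one$ lie in $[1,\kappa]$. Replace $A$ by $\diag(u)^{-1}A\diag(u)$ and $\kappa$ by $\kappa^2$. Then $A\one\ge\one/\kappa$. We regard $I-A$ as the transition matrix of a walk that moves to an absorbing index $0$ with the missing probability.

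\subsection{Storage cells}

Since $A$ is irreducible, each $j$ has an index $\pi(j)\ne j$ with $a_{\pi(j),j}\ne0$. No index has more than $d$ preimages under $\pi$. Put $h=8(d+2)$. For $h<i\le n-h$, the \emph{site} with centre $i$ is the union of the interval $[i-h,i+h]$ and its image under $\pi$.

In each such interval choose eight \emph{active} indices, six before the centre and two after it, so that $\pi$ maps no active index to an active index or to the centre. This can be done greedily, because at most $14+8d<h$ candidates are excluded at any stage.

Two sites \emph{conflict} if they intersect or are joined by a nonzero entry of $A$. A site has $O(d)$ elements, and an index lies in $O(d^2)$ sites. So each site conflicts with at most $d_1=O(d^4)$ sites, itself included.

\begin{lemma}\label{sites}
Let $0<p\le1/(8d_1)$, and put $s=2h+\lceil2d_1^2p^{-1}\ln4n\rceil$ and $\tau=1/(sd+1)$. There is a family of pairwise nonconflicting sites, divided into terminal sites and memory sites, with these properties.
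\begin{itemize}
\item[(i)] The set $C$ of centres of terminal sites has at most $2pn$ elements. There are at least $n/(2d_1)$ memory sites.
\item[(ii)] Each $i\notin C$ lies in a set $\Omega_i$ of at most $s$ indices, disjoint from $C$, such that the walk from $i$ first leaves $\Omega_i$ at a certain $t(i)\in C\cup\{0\}$ with probability at least $\tau$.
\end{itemize}
\end{lemma}

\begin{proof}
For each $i$, start from the set $\{i\}$ and repeatedly add the most probable exit point of the walk from $i$. Stop when this point is $0$ or when $s$ points have been listed. There are never more than $sd+1$ possible exit points, so each listed point has probability at least $\tau$.

Mark each site independently with probability $p$. Call a marked site terminal if it conflicts with no other marked site. Each site is terminal with probability at least $p/2$. A list of $s$ nonzero points contains at least $(s-2h)/d_1^2$ centres whose sets of conflicting sites are pairwise disjoint, and these centres are terminal independently. So the list misses $C$ with probability at most $1/(4n)$.

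Hence some marking has $|C|\le2pn$ and makes every list meet $C\cup\{0\}$. Let $t(i)$ be the first such point in the list of $i$, and let $\Omega_i$ be the set built before it. At least $n/2$ sites conflict with no terminal site. Choose the memory sites greedily among them.
\end{proof}

Let $Z$ be the union of the chosen sites with $C$ removed. Let $V$ be the complement of $Z$, and put $R=V\setminus C$. The matrix $A_{ZZ}$ is block diagonal with blocks of order $O(d)$. Hence
\[
S=A_{VV}-A_{VZ}A_{ZZ}^{-1}A_{ZV}
\]
has $O(d^3)$ nonzeros per row.

Call an index of $Z$ \emph{idle} if it is not active. In each chosen site, group the active indices into four consecutive pairs, called \emph{cells}. Only idle indices lie between the two members of a cell. So the cells and the indices of $V$ inherit a linear order. In this order each $i\in C$ comes immediately after three cells of its site and immediately before the fourth.

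\subsection{Reduction to a matrix with arbitrary signs}

Consider a matrix indexed by $V$ and the cells,
\begin{equation}\label{ext}
\mathcal A=\begin{pmatrix}BS&Y_1\\Y_2S&I+Y_3\end{pmatrix}.
\end{equation}
Here $B\ge0$, the diagonals of $B$ and $BS$ are positive, and $Y_3$ has zero diagonal. The signs of $Y_1,Y_2,Y_3$ are arbitrary. The blocks are only a way of writing the matrix; triangular parts always refer to the inherited order.

\begin{lemma}\label{emulate}
Suppose that $B$, $Y_1$, $Y_2$, $Y_3$ are tame and have $n\lambda^{O(1)}$ nonzeros. Suppose also that $M(\mathcal A)^{-1}$ is tame, and that $\|T(\mathcal A)^k\|\le\Gamma(\eps/2)^k$ for all $k$ with $\Gamma$ tame. Then the conclusion of Theorem A holds.
\end{lemma}

\begin{proof}
Denote the members of a cell $z$ by $z^+$ and $z^-$. Let $\Theta$ map a vector $e_Z$ to the differences $e_{z^+}-e_{z^-}$. Write $Y_2=Y_2^+-Y_2^-$ with nonnegative parts. Define an $n\times n$ matrix $\hat P$, with columns grouped as $(V,Z)$, as follows.
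\begin{itemize}
\item Its rows in $V$ are $(B,\ Y_1\Theta)$.
\item Row $z^+$ is row $z$ of $(Y_2^+,\ Y_3\Theta)$, with $1$ added on the diagonal.
\item Row $z^-$ is row $z$ of $(Y_2^-,\ 0)$, with $1$ added on the diagonal.
\item Its idle rows are those of $I$.
\end{itemize}
Negative entries occur only in active columns. For each such entry $-a$ in a column $j$, add $a/|a_{\pi(j),j}|$ to the same row in the idle column $\pi(j)$.

Put $\hat A=\hat P(S\oplus I)$. Under $T(\hat A)$ the idle components vanish after one step. From then on $(e_V,\Theta e_Z)$ evolves by $T(\mathcal A)$, as one sees by subtracting the equation of $z^-$ from that of $z^+$. Each new $e_{z^-}$ is a tame linear function of the old and new $e_V$. Systems with $M(\hat A)$ are solved in the same three stages. Hence $M(\hat A)^{-1}$ is tame, and $\|T(\hat A)^k\|\le\Gamma'(\eps/2)^k$ with $\Gamma'$ tame.

Now set
\[
\mathcal G=\begin{pmatrix}I&-A_{VZ}A_{ZZ}^{-1}\\0&A_{ZZ}^{-1}\end{pmatrix}\ge0,\qquad\Sigma=I\oplus\sigma I,\qquad P=\hat P\Sigma^{-1}\mathcal G .
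\]
For active $j$, the identity $A_{ZZ}A_{ZZ}^{-1}=I$ shows that row $\pi(j)$ of $\mathcal G$ is entrywise at least $|a_{\pi(j),j}|$ times row $j$. So each added entry offsets the corresponding negative one. Thus $P\ge0$, and its diagonal is positive. The rows of $\mathcal G$ have $O(d^2)$ nonzeros, so $\nnz(P)\le n\lambda^{O(1)}$. Finally,
\[
PA\Sigma=\hat A+\sigma^{-1}\hat P\begin{pmatrix}0&0\\A_{ZZ}^{-1}A_{ZV}&0\end{pmatrix}.
\]
For a sufficiently large tame $\sigma$, this matrix has positive diagonal and $\|T(PA\Sigma)-T(\hat A)\|\le\eps/(2\Gamma')$. Lemma \ref{pert} gives $\|T(PA)^k\|\le\sigma\Gamma'\eps^k$. In particular $PA$ is nonsingular.
\end{proof}

\subsection{Two-level operators}

The matrix $I-S$ is the transition matrix of the walk observed only on $V$. Put $\Omega_i=\{i\}$ for $i\in C$. For $i\in V$, let row $i$ of $B_0$ be row $i$ of the inverse of the principal submatrix of $S$ on $\Omega_i\cap V$, padded with zeros. Then $B_0\ge I$ and
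\[
H:=B_0S=I-X,
\]
where row $i$ of $X$ is the exit distribution of the observed walk from $\Omega_i\cap V$. The matrix $X$ has zero diagonal and $O(sd^3)$ nonzeros per row, and $H\one\ge\one/\kappa$. For $i\in R$ the exit point is $t(i)$ with probability at least $\tau$.

Put $\nu=H^{-T}\one$, whose entries lie in $[1,n\kappa]$, and $\|u\|_\nu^2=\sum\nu_iu_i^2$. The matrix $K=\diag(\nu)H$ is balanced. It has diagonal $\nu$ and column sums $1$, and $g_{i,t(i)}\ge\tau\nu_i$ for $i\in R$. The rows of $X_{RR}$ sum to at most $1-\tau$, and $X^T\nu\le\nu$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{hrr}
\|X\|_\nu\le1,\qquad\|X_{RR}\|_\nu^2\le1-\tau,\qquad\|H_{RR}^{-1}\|_\nu\le2/\tau .
\end{equation}

Let $K_C$ be the Schur complement of $K$ on $C$. Apply Lemma \ref{coarse} to it, obtaining $E$, $\Phi$ and $\mathcal N$ for a $\delta$ to be chosen. (If $C$ is empty, all objects attached to it are simply absent.) The column sums of $K_C$ are at least $1$, so $E\succeq I/2$. Hence $E$, $E^{-1}$ and $\Phi$ are tame.

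Apply Lemma \ref{sample} to $H_{RR}^{-1}\ge0$, after the diagonal similarity that makes $\|\cdot\|_\nu$ Euclidean. This gives $G\ge0$ with positive diagonal and
\begin{equation}\label{G}
\|GH_{RR}-I\|_\nu\le2\delta,\qquad\nnz(G)=\tO(n\tau^{-2}\delta^{-2}).
\end{equation}

We use three extensions of a vector $x$ from $C$ to $V$. All agree with $x$ on $C$, and on $R$ they are given by
\[
(Jx)_R=-H_{RR}^{-1}H_{RC}x,\qquad(J_0x)_i=x_{t(i)},\qquad(J_1x)_R=(J_0x)_R-GH_{R,:}J_0x,
\]
with $x_0=0$. The vector $KJx$ vanishes on $R$ and equals $K_Cx$ on $C$. So (\ref{energy}), applied to $u=Jx$, gives
\begin{equation}\label{J0}
\|(J_0-J)x\|_\nu^2=\sum_{i\in R}\nu_i(u_{t(i)}-u_i)^2\le\frac2\tau x^TK_Cx\le\frac2\tau\|x\|_E^2 .
\end{equation}
On $R$ we have $(J_1-J)x=(I-GH_{RR})(J_0-J)x$. Hence
\begin{equation}\label{J1}
\|(J_1-J)x\|_\nu=O(\delta\tau^{-1/2}\|x\|_E).
\end{equation}
Put $\Psi=J_0\Phi$, which has at most $\Lambda$ nonzeros per row. By (\ref{cs}) and (\ref{J0}), $(J_0x)^TKJ_0x\le9\|x\|_E^2/\tau$. Applying (\ref{cs}) to $K^T$ and passing to the adjoint, we get
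\begin{equation}\label{sens}
\|\Psi^TKu\|=\tO(\tau^{-1/2}\|u\|_\nu).
\end{equation}

\subsection{The preconditioner}

We define $\mathcal A$ by saying what each row does in a sweep. Let $e^{k+1}=T(\mathcal A)e^k$, and put $\mu=1-\gamma$. In sweep $k$, a row \emph{sees} the value $\mu e_j^k+\gamma e_j^{k+1}$ at each earlier position $j$, and $e_j^k$ at every other position. The equation of a row $i$ says that $\mathcal A_{i,i}(e_i^{k+1}-e_i^k)$ is minus the product of that row with the vector it sees.

By (\ref{ext}), the new content of a cell can therefore be any fixed linear combination of the values it sees in other cells and of the entries of $Hu$, where $u$ is the vector it sees on $V$. Any combination of seen cells can also be added to the equation of a row in $V$. We use the same letter for a cell and its content.

One device is used repeatedly. Let $z$ be a linear combination of some cells, and let a cell $z'$ placed before them copy it, so that $z'^{\,k+1}=z^k$. Then in every sweep $k\ge1$, every row other than $z'$ can obtain
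\begin{equation}\label{broadcast}
\gamma z^k+\mu z^{k-1}.
\end{equation}
Indeed, a row before $z'$ sees both $z^k$ and $z'^{\,k}=z^{k-1}$, while a row after $z'$ sees the value (\ref{broadcast}) in $z'$.

Name the positions in a terminal site, in their order, $w'',w',\alpha,x,\beta$. Here $x$ is the centre. These letters also denote vectors indexed by $C$; thus $x^k=e_C^k$. Put
\[
\theta=\frac{\delta}{n\kappa},\qquad w=\frac{\beta-\alpha}{\gamma\theta},\qquad v^k=\gamma w^k+\mu w^{k-1}.
\]
The vector $v^k$ will be the coarse correction in sweep $k$. Let $w'$ copy $w$, and let $w''$ copy $w'$. For $k\ge2$, both $v^k$ and $v^{k-1}$ are then available to all the remaining rows.

The cells of the memory sites are used in the order
\[
o',\quad l_1,\dots,l_m,\quad o,\quad r_m,\dots,r_1,\quad y .
\]
Here $o'$ and $o$ each contain one cell for each element of $C$, and $y$ contains one cell for each column of $\Phi$. The cells $l_j$ and $r_j$ hold gate $j$ of a program described below. Let $o'$ copy $o$. For $k\ge2$ the vector
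\begin{equation}\label{q}
q^k=(\gamma o^k+\mu o^{k-1})-\mu v^{k-1}-v^k
\end{equation}
is available to the cells $\beta$. Unused cells receive rows of $I$. The remaining rows are of four types.

\medskip\noindent\emph{(a) Terminal sites.} For $i\in C$, row $i$ of $B$ is row $i$ of $B_0$. Let $\zeta_i^k$ be row $i$ of $H$ times the vector that $i$ sees on $V$. The cell $\alpha_i$ obtains the same number from this row of $H$. The cell $\beta_i$ obtains $\zeta_i^k+\gamma(x_i^{k+1}-x_i^k)$, since $H_{i,i}=1$. So we may prescribe
\begin{align}
\alpha^{k+1}&=\zeta^k,\notag\\
x^{k+1}-x^k&=-\zeta^k+\gamma^{-1}\bigl[(\mu\alpha^k+\gamma\alpha^{k+1})-\mu\beta^k\bigr]-v^k,\label{pin}\\
\beta^{k+1}&=\bigl[\zeta^k+\gamma(x^{k+1}-x^k)\bigr]+\gamma v^k+\gamma\theta q^k.\notag
\end{align}
The forced relaxation $\zeta^k$ cancels, and what remains is
\begin{equation}\label{xw}
x^{k+1}=x^k-v^k-\theta\mu w^k,\qquad w^{k+1}=q^k-\mu w^k .
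\end{equation}

\medskip\noindent\emph{(b) Rows in $R$.} These rows of $B$ are $G(B_0)_{R,:}$, so the corresponding rows of $BS$ are $GH_{R,:}$. Let $M_R$ be the submatrix of $M(BS)$ with rows in $R$, and let $M_{RR}$ be its part with columns in $R$. With $\Delta^k=e_V^{k+1}-e_V^k$, prescribe
\begin{equation}\label{fine}
M_R(\Delta^k+J_0v^k)=-GH_{R,:}(e_V^k-J_0v^k).
\end{equation}
This is the ordinary sweep with the extra term $(GH_{R,:}-M_R)J_0v^k$. By (\ref{G}) and Lemma \ref{trunc},
\begin{equation}\label{M}
\|M_{RR}-I\|_\nu=\tO(\delta).
\end{equation}

\medskip\noindent\emph{(c) The cells $y$.} Each of them receives the corresponding row of $\Psi^TK$ times the vector it sees on $V$. Thus
\begin{equation}\label{y}
y^{k+1}=\Psi^TKe_V^k+\gamma F\Delta^k,
\end{equation}
where $F$ keeps an initial segment of each row of $\Psi^TK$. By Lemma \ref{trunc}, $F$ also satisfies the bound (\ref{sens}).

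\medskip\noindent\emph{(d) The program.} It computes
\begin{equation}\label{o}
o^{k+1}=\mathcal N(y^k+\gamma FJ_1v^{k-1})-v^{k-1}-v^k .
\end{equation}
Its inputs are available to all its cells, because the cells $y$ come last. Every cell between $l_j$ and $r_j$ can form
\[
\gamma^{-1}\bigl[(\mu l_j^k+\gamma l_j^{k+1})-\mu r_j^k\bigr].
\]
Both cells of each later gate, and the cells $o$, use this number as the value of gate $j$. The two cells of a gate receive the same value, so $l_j^k=r_j^k$ for $k\ge1$. The number above is then exactly $l_j^{k+1}$. Hence the whole program is executed in each sweep $k\ge2$.

\medskip
It remains to count the cells. To form $FJ_1v^{k-1}$, give a gate to each row of $J_1$ that has more than $\nnz(J_1)/(pn)$ nonzeros. There are at most $pn$ such rows. Multiply the other rows into $F$, which produces at most $\nnz(F)\nnz(J_1)/(pn)$ coefficients. Together with Lemma \ref{coarse}, this shows that $\tO(pn)$ memory cells suffice, whatever $\delta\ge1/n$ is.

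We therefore fix $p=\lambda^{-c_1}$, with $c_1$ so large that Lemma \ref{sites} supplies enough memory sites. This fixes $s$ and $1/\tau$ as $\lambda^{O(1)}$. Afterwards we shall take $\delta=\lambda^{-c_2}$.

The matrices $B,Y_1,Y_2,Y_3$ are then tame and have $n\lambda^{O(1)}$ nonzeros. For the count, note that $B_0$, $H$, $J_0$ and $\Psi$ have $\lambda^{O(1)}$ nonzeros in every row, and that $G$ enters only through $G(B_0)_{R,:}$ and $GH_{R,:}$. The diagonal of $B$ is positive, and by (\ref{M}) so is that of $BS$.

\subsection{Proof of Theorem A}

We verify the two remaining hypotheses of Lemma \ref{emulate}.

Solving a system with $M(\mathcal A)$ amounts to one sweep from the zero vector, with a given term added to each equation. The copying cells $w',w'',o'$ and the unused cells depend on no earlier position. The gates and $o$ depend only on copying cells and earlier gates, through a program of tame gain. In the first two equations of (\ref{pin}) the term $\zeta$ still cancels, so $x$ is a tame function of the given terms. The components in $R$ then follow from (\ref{M}), and $\alpha$, $\beta$, $y$ are given explicitly. Hence $M(\mathcal A)^{-1}$ and $T(\mathcal A)$ are tame.

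Write $e_V^k=Jx^k+f^k$, where $f^k$ vanishes on $C$, and put
\[
m_k=\|x^k\|_E+\|w^k\|_E+\|f^k\|_\nu .
\]
Fix $k\ge12$. Write $a\approx b$ if $a-b$ has norm at most
\[
\lambda^{c_3}\delta\max_{k-7\le j\le k}m_j ,
\]
where $c_3$ does not depend on $c_2$. We use $\|\cdot\|_E$ on $C$, $\|\cdot\|_\nu$ on $V$, and $\|\cdot\|$ for $y$.

By the choice of $\theta$, the term $\theta\mu w^j$ in (\ref{xw}) is at most $\delta m_j$ in both $\|\cdot\|_E$ and $\|\cdot\|_\nu$. In particular
\begin{equation}\label{s1}
x^{j+1}\approx x^j-v^j\qquad(k-7\le j\le k).
\end{equation}

Next put $\tilde f=f^j-(J_0-J)v^j$ and $\eta=\Delta^j+J_0v^j$. Then $\eta_C=-\theta\mu w^j$ and
\[
f^{j+1}=\tilde f+\eta-J\eta_C,\qquad M_R\eta=-GH_{RR}\tilde f_R ,
\]
the second identity being (\ref{fine}). By (\ref{J0}), $\|\tilde f\|_\nu\le\lambda^{O(1)}(m_j+m_{j-1})$. By (\ref{hrr}), (\ref{G}) and Lemma \ref{trunc}, $J$ and $M_R$ have $\nu$-norm $\lambda^{O(1)}$. So (\ref{G}) and (\ref{M}) give $\eta_R\approx-\tilde f_R$, and
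\begin{equation}\label{s2}
f^{j+1}\approx0\qquad(k-6\le j\le k).
\end{equation}

Let $k-4\le j\le k$. We have $\Psi^TKJ=\Phi^TK_C$ and
\[
\Delta^{j-1}=-J(v^{j-1}+\theta\mu w^{j-1})+f^j-f^{j-1}.
\]
Substituting in (\ref{y}),
\begin{align*}
y^j+\gamma FJ_1v^{j-1}-\Phi^TK_Cx^{j-1}={}&\Psi^TKf^{j-1}+\gamma F(f^j-f^{j-1})\\
&+\gamma F(J_1-J)v^{j-1}-\gamma\theta\mu FJw^{j-1}.
\end{align*}
The right side is $\approx0$ by (\ref{J1}), (\ref{sens}) and (\ref{s2}). Lemma \ref{coarse}, (\ref{o}) and (\ref{s1}) now give
\[
o^{j+1}\approx x^{j-1}-v^{j-1}-v^j\approx x^{j+1}.
\]

For $k-2\le j\le k$ it follows from (\ref{q}) that
\[
q^j\approx\gamma x^j+\mu x^{j-1}-\mu v^{j-1}-v^j\approx x^j-v^j\approx x^{j+1}.
\]
By (\ref{xw}), this says
\begin{equation}\label{s3}
w^{j+1}+\mu w^j\approx x^{j+1}\qquad(k-2\le j\le k).
\end{equation}
Subtract two consecutive instances of (\ref{s3}) and use (\ref{s1}):
\[
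w^{j+1}-\gamma w^j-\mu w^{j-1}\approx-v^j=-\gamma w^j-\mu w^{j-1}\qquad(j=k-1,k).
\]
Thus $w^k\approx0$ and $w^{k+1}\approx0$. Then (\ref{s3}) gives $x^{k+1}\approx0$, and (\ref{s2}) gives $f^{k+1}\approx0$.

Choose $c_2$ so large that $3\lambda^{c_3}\delta\le(\eps/2)^8$. We have shown that
\[
m_{k+1}\le(\eps/2)^8\max_{k-7\le j\le k}m_j\qquad(k\ge12).
\]
Since $T(\mathcal A)$ and $1/\eps$ are tame, induction gives $m_k\le\Gamma(\eps/2)^k\|e^0\|$ with $\Gamma$ tame. For $k\ge12$ every component of $e^k$ is a tame linear function of $x^j,w^j,f^j$ with $k-4\le j\le k$. So $\|T(\mathcal A)^k\|$ obeys a bound of the same form, and Lemma \ref{emulate} completes the proof.\qed

\subsection{L-matrix and lower triangular preconditioners}

\begin{proof}[Proof of Theorem B]
Scale the rows of $P$ so that $PA=I-X$, where $X\ge0$ has zero diagonal. Let $p$ and $x$ be the $i$th rows of $P$ and $X$, and let $\delta_i$ be the $i$th row of $I$. Then
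\[
p+x=\delta_i+(1-1/n)pW .
\]
Run the walk from $i$, killing it with probability $1/n$ in each step. At each visit to $j$, stop with probability $x_j/(p_j+x_j)$, or surely if $p_j=0$. The expected numbers of visits satisfy a nonsingular linear system, which $p+x$ also satisfies. So the stopping distribution is $x$. Call such a run a \emph{leg}. A leg takes at least one step, and it ends at the latest when the walk leaves the support of $p$.

Let $X_L$ and $X_U$ be the triangular parts of $X$. Then $\LL_{1,1}(PA)=(I-X_L)^{-1}X_U$ is the transition matrix of a \emph{round}, in which legs are run until one ends above its starting index. It is enough to bound from below the probability that $k$ rounds are completed, when the start is uniform.

Put $t=\lfloor n^2/(20\nnz(P))\rfloor\le n/20$. By reducing $c'$ we may assume that $t/\ell^5$ is large. At most $2\nnz(P)/n$ rows of $P$ have more than $n/2$ nonzeros. The uniform distribution is stationary for $W$. So with probability at least $3/4$ the walk survives $t$ steps and meets no index of such a row.

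All entries of $W^\ell$ equal $1/n$. Hence a leg from any other index lasts more than $a=3\ell^2$ steps with probability at most $n^{-3}$. Divide the indices into $O(\ell^2)$ intervals of at most $n/(2a)$ elements. Whatever the past, the $a$ positions that follow a wait of $\ell$ steps all miss a given interval with probability at least $1/2$. The probability that $3\ell$ successive such trials fail is at most $n^{-3}$.

Take a union bound over starting times and intervals. With probability greater than $1/2$, up to time $t$, every $a$ consecutive positions contain the end of a leg, and successive ends stay in one interval for only $O(\ell^3)$ steps. Within a round the ends decrease, apart from the last one. So each round takes $O(\ell^5)$ steps, and at least a constant multiple of $t/\ell^5$ rounds are completed. The hypothesis forces $k$ to exceed this number.
\end{proof}

Lower triangular preconditioners cannot give Theorem A either, whatever their signs and density. Let $A=\operatorname{tridiag}(-\frac12,1,-\frac12)$, let $P$ be lower triangular, and put $\LL=\LL_{\gamma,\omega}(PA)$. Then $\LL$ has upper bandwidth at most $1$. Hence
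\[
(I-\LL^k)A^{-1}=\omega\sum_{j<k}\LL^jM(PA)^{-1}P
\]
has upper bandwidth at most $k-1$. So the $(1,n)$ entry of $\LL^{n-1}A^{-1}$ equals that of $A^{-1}$, which is $2/(n+1)$. Since $\|A^{-1}\|=O(n^2)$, the norm of $\LL^{n-1}$ is at least a constant multiple of $n^{-3}$.

\section{Conclusions}

For irreducible nonsingular M-matrices with sparse rows and columns, a nonnegative preconditioner $I+Q$ of nearly linear size brings the AOR method with $0<\gamma\le2$ arbitrarily close to the convergence factor obtained with $A^{-1}$. What limits the preconditioners of the comparison theory is the requirement that $PA$ be an L-matrix, and not their sign or their sparsity.

The theorem concerns exact arithmetic, and its exponent $c$ is large. The matrix $Q$ depends on $A$, on the ordering, on $\gamma$ and on $\eps$, but not on $b$ or $\omega$. The construction uses dense Schur complements, and we have not shown that it can be carried out in nearly linear time. It also needs $\gamma\ne0$.

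It remains open whether $O(n)$ nonzeros suffice for fixed $d$ and $\eps$, whether $Q$ can be upper triangular, and whether the result extends to matrices with dense rows or, with $Q$ of arbitrary sign, to H-matrices.

\end{document}
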